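# Characterizing the Collapse of Deep Gaussian Processes via a Random Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Gaussian process (DGP) prior can lose all dependence on its input as layers are added. For the squared exponential kernel, recent work located the threshold at which two fixed inputs merge. We find the threshold for every continuous stationary kernel and show that below it whole bounded sets collapse, at an exact exponential rate. Under a mild smoothness condition, one scalar random recurrence gives the diameter of the output at depth $n$ up to a factor $e^{O(\log^2 n)}$. This settles the behavior at the threshold itself. There the prior collapses uniformly in probability, its expected squared diameter has order $n^{-1/2}$, and yet a fixed pair of outputs almost surely fails to merge.

## 1 Introduction

A deep Gaussian process (Damianou and Lawrence 2013) composes independent Gaussian process layers. Depth is meant to enrich the prior, but it can also make samples nearly constant (Duvenaud et al. 2014). To choose kernels and hyperparameters, one needs to know when this pathology occurs and how quickly.

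Dunlop et al. (2018) gave a sufficient condition for the squared exponential (SE) kernel. Tong and Choi (2021) bounded the expected squared distance between two outputs by a nonlinear recurrence, and derived recurrences for other kernels. The closest work to ours is Kozdoba and Mannor (2026). They found the sharp SE threshold from the logarithm of the distance, and constructed a nondegenerate limit law on the other side of it. Their theorems concern one kernel, finitely many inputs, and parameters off the threshold. Perlino et al. (2026) study how graph structure and input connections prevent collapse.

We replace the deterministic recurrence for a moment by a random recurrence that follows each sample of the prior. The main difficulty is to control infinitely many inputs at the threshold, where there is no contraction to absorb the errors of linearizing a layer.

The contributions are: (1) an explicit exponent $\lambda$ whose sign locates the threshold for every continuous stationary kernel and every width, with uniform collapse at rate exactly $\lambda$ when $\lambda<0$ (Theorem 4); (2) a pathwise recurrence for the diameter of the image of a bounded set (Theorem 3); (3) the behavior at $\lambda=0$, which makes the criterion necessary and sufficient (Theorems 4 and 5); (4) the exact exponential rate of the expected squared distance (Theorem 5). Items (2) and (3) require slightly more than two spectral moments, and we show that this requirement cannot simply be dropped.

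## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $g$ for a standard Gaussian vector in $\mathbb R^m$, and $N$ for a standard normal variable. The oscillation of a function is $\operatorname{osc}_K h=\sup_K h-\inf_K h$. Positive constants $c,C$ may change from line to line and never depend on the depth. In statements about a general set $K$, they do not depend on $K$.

### 2.1 Deep Gaussian processes

Let $k$ be a continuous, nonconstant, real positive definite function on $\mathbb R^m$, and put $\sigma^2=k(0)$. The layers $f_n:\mathbb R^m\to\mathbb R^m$ are independent. Each has independent centered Gaussian coordinates with covariance $k(y-z)$. We use jointly measurable versions, continuous whenever possible. Put $F_n=f_n\circ\dots\circ f_1$, and let $\mathcal F_n$ be generated by the first $n$ layers.

Fix a compact set $\mathcal D\subset\mathbb R^m$ and $x,x'\in\mathcal D$ with $k(x-x')<k(0)$. (Otherwise the first layer already merges $x$ and $x'$.) We study
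$$Z_n=|F_n(x)-F_n(x')|^2,\qquad d_n=\operatorname{diam}F_n(\mathcal D).$$

The following two results concern the SE kernel $k(y)=\sigma^2e^{-|y|^2/2\ell^2}$.

**Theorem 1** (Tong and Choi 2021). *If the recurrence $z_n=2m\sigma^2\big(1-(1+z_{n-1}/m\ell^2)^{-m/2}\big)$ tends to zero from positive initial values, then output distances tend to zero almost surely.*

The map is strictly concave with slope $m\sigma^2/\ell^2$ at zero, so the hypothesis means $\sigma^2/\ell^2\le 1/m$. Let $\psi$ be the digamma function and put
$$a_m=\tfrac12e^{-\psi(m/2)}>1/m.$$

**Theorem 2** (Kozdoba and Mannor 2026, rescaled). *If $\sigma^2/\ell^2<a_m$, then $\limsup n^{-1}\log Z_n\le\log\big(\sigma^2/(\ell^2a_m)\big)$ almost surely. If $\sigma^2/\ell^2>a_m$, the law of $Z_n$ converges in total variation to a law on $(0,\infty)$.*

### 2.2 Analyzing random dynamic systems with Lyapunov exponents

Write $k(y)=\int e^{i\omega\cdot y}\rho(d\omega)$, with $\rho$ the spectral measure. Define
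$$s(y)=2(k(0)-k(y))=\int4\sin^2(\omega\cdot y/2)\,\rho(d\omega),\qquad \|y\|^2=\int(\omega\cdot y)^2\rho(d\omega),$$
and
$$\lambda=\mathbb E\log\|g\|,\qquad \phi(p)=\mathbb E\|g\|^p.$$

If $\int|\omega|^2d\rho=\infty$, then $\|y\|$ is finite only on a proper subspace, and $\lambda=\infty$. Otherwise $\|y\|^2=y^\top\Lambda y$ with $\Lambda=-\nabla^2k(0)\neq0$. In that case the layers are continuous, $\phi$ is smooth and strictly convex on $(-1,\infty)$, and $\phi'(0)=\lambda$. Some results need the condition
$$\int|\omega|^{2+2\alpha}\rho(d\omega)<\infty\quad\text{for some }\alpha\in(0,1].\tag{R}$$

When finite, $\lambda$ is the top Lyapunov exponent of the layer Jacobians. The use of rotation invariance to compute such exponents goes back to Cohen and Newman (1984). Behavior at a zero exponent has been studied for random logistic maps (Athreya and Schuh 2003), isotropic flows (Cranston, Gess, and Scheutzow 2016), and random circle maps (Goverse, Homburg, and Lamb 2025). Those works suggest the qualitative picture for a pair of points.

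## 3 Moments of distance quantities

Suppose $\lambda<\infty$. Then $\rho$ is carried by the range of $\Lambda$, so $|\omega\cdot y|\le C|\omega|\|y\|$ for $\rho$-almost every $\omega$. Put
$$\eta(r)^2=\int|\omega|^2\min(1,r^2|\omega|^2)\,\rho(d\omega).$$
Then $\eta(r)\to0$ as $r\to0$, and $\eta(r)\le Cr^\alpha$ under (R). Integrating along the segment from $z$ to $y$ gives
$$\int\big|e^{i\omega\cdot y}-e^{i\omega\cdot z}-i\omega\cdot(y-z)\big|^2d\rho\le C\|y-z\|^2\eta(r)^2\qquad(\|y\|,\|z\|\le r).\tag{1}$$
Taking $z=0$, we obtain
$$0\le\|y\|-\sqrt{s(y)}\le C\|y\|\,\eta(\|y\|).\tag{2}$$
Fix $r_*\in(0,1)$ such that $\sqrt{s(y)}\ge\|y\|/2$ whenever $\|y\|\le r_*$.

### 3.1 Two inputs

**Lemma 1.** *For any kernel, including the case $\lambda=\infty$, let $W_t=\sqrt{s(tg)}/t$ for $0<t\le2\sigma$. Then $W_t\le\|g\|$, $W_t\to\|g\|$ as $t\to0$, and $\sup_t\mathbb EW_t^{-1/2}<\infty$.*

*Proof.* The first two claims follow from $|\sin v|\le|v|$ and Fatou's lemma. For the third, choose a compact set $I$ with $0\notin I$ and $\rho(I)>0$. Jensen's inequality gives
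$$W_t^{-1/2}\le C\int_I\big|\sin(t\omega\cdot g/2)/t\big|^{-1/2}\rho(d\omega).$$
Here $t\omega\cdot g/2$ has the law of $vN$, where $ct\le v\le C$. If $|\sin(vN)|\le\varepsilon v$, then $N$ lies within $\pi\varepsilon/2$ of $(\pi/v)\mathbb Z$. This has probability at most $C\varepsilon$, because the lattice spacing is bounded below. The integrand therefore has bounded expectation. ∎

Put $\Delta_n=F_n(x)-F_n(x')$ and $T_n=\sqrt{s(\Delta_n)}\le2\sigma$. Given $\mathcal F_{n-1}$, the vector $\Delta_n$ has law $\mathcal N(0,T_{n-1}^2I)$, an observation that also underlies Theorems 1 and 2. By Lemma 1 and induction, $T_n>0$ almost surely. Hence
$$g_n=\Delta_n/T_{n-1}$$
are independent standard Gaussian vectors, and $T_n/T_{n-1}$ has the conditional law of $W_t$ at $t=T_{n-1}$.

Our recurrence is
$$u_0=1,\qquad u_n=\min\big(1,\ \|g_n\|\,u_{n-1}\big).\tag{3}$$
For $\lambda<\infty$, put $S_n=\sum_{j=1}^n\log\|g_j\|$. Then $-\log u_n$ is the reflected random walk of Lindley (1952), and
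$$\log u_n=S_n-\max_{0\le j\le n}S_j,\qquad T_n\le2\sigma u_n,\qquad T_n^2\le\|\Delta_n\|^2\le CZ_n.\tag{4}$$
The middle bound follows by induction from $T_n\le\min(2\sigma,\|g_n\|T_{n-1})$.

The next identity is modeled on the formula of Geiger and Kersting (2000) for survival probabilities of branching processes in random environments.

**Lemma 2.** *Assume (R) and put $\gamma=\alpha/4$. Let $B_0=T_0^{-\gamma}$ and $B_n=T_n^{-\gamma}-\|\Delta_n\|^{-\gamma}\ge0$ for $n\ge1$. Then*
$$T_n^{-\gamma}=\sum_{j=0}^nB_je^{-\gamma(S_n-S_j)},\qquad \mathbb E\big[B_n(1+\|g_n\|)\mid\mathcal F_{n-1}\big]\le C.$$

*Proof.* The identity follows by iterating $T_n^{-\gamma}=\|g_n\|^{-\gamma}T_{n-1}^{-\gamma}+B_n$. If $\|\Delta_n\|\le r_*$, then (2) gives $B_n\le C\|\Delta_n\|^{\alpha-\gamma}\le C$. Otherwise
$$B_n\le C(\|\Delta_n\|/T_n)^\gamma=C\|g_n\|^\gamma(T_n/T_{n-1})^{-\gamma}.$$
Since $2\gamma\le1/2$, the Cauchy–Schwarz inequality and Lemma 1 finish the proof. ∎

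### 3.2 A set passing through one layer

For the rest of Section 3, assume $\lambda<\infty$. Let $f$ be a layer and $h$ one of its coordinates. For compact $K$, put $r(K)=\max_{y,z\in K}\|y-z\|\le C\operatorname{diam}K$. Let $\mathbb B_R=\{y\in\operatorname{range}\Lambda:\|y\|\le R\}$. For a matrix $A$, put $\|A\|=\sup_{\|z\|\le1}\|Az\|$.

**Lemma 3.** *Let $r=r(K)>0$ and $p>0$.*

*(a) $\mathbb E(\operatorname{diam}f(K))^p\le C_p\min\big(r,\sqrt{\log(2+r)}\big)^p$.*

*(b) There is a vector $\zeta\sim\mathcal N(0,\Lambda)$, determined by $h$, such that*
$$\mathbb E\big(\operatorname{osc}_{z\in K}(h(z)-\zeta\cdot z)\big)^p\le C_p(r\eta(r))^p.$$
*Given $y,y'\in K$ with $s(y-y')>0$, we can also arrange that*
$$\frac{\zeta\cdot(y-y')}{\|y-y'\|}=\frac{h(y)-h(y')}{\sqrt{s(y-y')}}.$$

*(c) For $\varepsilon>0$ and $r\le R$, we have $\mathbb P\big(r(f(K))\le\varepsilon r\big)\ge c(\varepsilon,R)>0$.*

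*Proof.* Layers are stationary and constant along $\ker\Lambda$, so we may assume $0\in K\subset\mathbb B_r$, with $y'=0$ in (b). Part (a) is the entropy bound of Appendix A.1, since $\sqrt{s(z)}\le\min(\|z\|,2\sigma)$.

For (b), let $\zeta_0$ be the mean-square gradient of $h$ at zero. The left side of (1) is the variance of an increment of $h(z)-\zeta_0\cdot z$. The entropy bound thus proves the estimate for $\zeta_0$.

To obtain the extra identity, consider the unit vectors $\zeta_0\cdot y/\|y\|$ and $(h(y)-h(0))/\sqrt{s(y)}$ in the Gaussian Hilbert space of $h$. By (1) and (2), their distance is at most $C\eta(r)$. Let $U$ be the rotation in their plane taking the first to the second, or $\pm I$ if they are parallel. The operator norm of $U-I$ equals their distance. Apply $U$ to each coordinate of $\zeta_0$ to obtain $\zeta$. This vector has law $\mathcal N(0,\Lambda)$ and satisfies the identity. Moreover $\mathbb E((\zeta-\zeta_0)\cdot z)^2\le C\eta(r)^2\|z\|^2$, so the estimate persists.

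Applying (b) to every coordinate gives a matrix $A$ with independent $\mathcal N(0,\Lambda)$ rows such that
$$\mathcal E:=\sup_{y,z\in K}\|f(y)-f(z)-A(y-z)\|\quad\text{satisfies}\quad\mathbb E\mathcal E^p\le C_p(r\eta(r))^p.\tag{5}$$
The matrix $A$ vanishes on $\ker\Lambda$, so $\|A\|$ is finite and $r(f(K))\le\|A\|r+\mathcal E$.

For (c), the probability that $\|A\|\le\varepsilon/2$ is a positive constant, while $\mathbb P(\mathcal E>\varepsilon r/2)\to0$ uniformly as $r\to0$. This proves (c) for $r\le\delta$, for some $\delta=\delta(\varepsilon)>0$. For $\delta<r\le R$, use $\mathbb P(r(f(\mathbb B_R))\le\varepsilon\delta)>0$ from Appendix A.1. ∎

The effect of a random matrix on the diameter depends on the shape of the set. We remove this dependence by averaging widths over directions. Put $w_K(v)=\operatorname{osc}_{z\in K}v\cdot z$ and, for $\zeta=\Lambda^{1/2}g$,
$$V(K)=\mathbb E\log w_K(\zeta),\qquad M_p(K)=\mathbb E\,w_K(\zeta)^p.$$
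A pair attaining $r=r(K)$ gives $w_K(\zeta)\ge r|N|$, and always $w_K(\zeta)\le r|g|$. Therefore
$$|V(K)-\log r|\le C,\qquad c_pr^p\le M_p(K)\le C_pr^p.\tag{6}$$

**Lemma 4.** *Let $0<p\le1$. Uniformly as $r=r(K)\to0$,*
$$\mathbb EM_p(f(K))=(\phi(p)+o(1))M_p(K),\qquad \mathbb EV(f(K))=V(K)+\lambda+O(\eta(r)^{1/4}).$$

*Proof.* For fixed $v$, the process $v\cdot f$ has the law of $|v|h$. Since $|\Lambda^{1/2}g|=\|g\|$,
$$\mathbb EM_p(f(K))=\phi(p)\,\mathbb E(\operatorname{osc}_Kh)^p,\qquad \mathbb EV(f(K))=\lambda+\mathbb E\log\operatorname{osc}_Kh.$$
Put $X=\operatorname{osc}_Kh/r$ and $X'=w_K(\zeta)/r$, with $\zeta$ from Lemma 3(b). Then $\mathbb E|X-X'|^q\le C_q\eta(r)^q$ for all $q>0$. The first claim follows from $|X^p-X'^p|\le|X-X'|^p$ and (6).

For $r\le r_*$, each of $X,X'$ is at least half the absolute value of a standard normal variable. Their moments of order $-1/2$ are thus bounded. The second claim follows by applying Cauchy–Schwarz to
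$$|\log X-\log X'|\le4\big(|X-X'|/\min(X,X')\big)^{1/4}.\qquad∎$$

### 3.3 A set passing through many layers

Put $K_n=F_n(\mathcal D)$ and $r_n=r(K_n)\ge T_n>0$. Lemma 3(a) gives $\mathbb Er_n^4\le\frac12\mathbb Er_{n-1}^4+C$. It also bounds $d_n$ in terms of $r_{n-1}$. With the Borel–Cantelli lemma, we obtain
$$\sup_n\mathbb Er_n^4<\infty,\qquad \mathbb E[d_n^2\mid\mathcal F_{n-1}]\le Cr_{n-1}^2,\qquad d_n\le nr_{n-1}\ \text{ eventually, a.s.}\tag{7}$$

The next proof combines local stability with repeated chances to become small, a scheme also used by Flandoli, Gess, and Scheutzow (2017).

**Lemma 5.** *If $\lambda<0$, then $\limsup n^{-1}\log r_n\le\lambda$ almost surely.*

*Proof.* Take $p\in(0,1]$ and $\kappa$ with $\phi(p)<\kappa<1$. By Lemma 4, there is $\delta>0$ such that $\mathbb EM_p(f(K))\le\kappa M_p(K)$ whenever $r(K)\le\delta$. Thus $\kappa^{-j}M_p(K_{n+j})$, stopped when $r_{n+j}$ first exceeds $\delta$, is a nonnegative supermartingale in $j$. In particular it is almost surely bounded.

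By (6) and the maximal inequality, there is $\delta'>0$ such that, on $\{r_n\le\delta'\}$, it is never stopped with conditional probability at least $1/2$. Let $\mathcal C$ be the event that $r_j=O(\kappa^{j/p})$. Lemma 3(c) now gives $\mathbb P(\mathcal C\mid\mathcal F_n)\ge c(R)$ on $\{r_n\le R\}$.

By (7) and Fatou's lemma, $\liminf r_n<\infty$ almost surely. Lévy's zero–one law therefore gives $\mathbb P(\mathcal C)=1$. Let $\kappa\downarrow\phi(p)$ and then $p\downarrow0$. ∎

**Lemma 6.** *Assume (R) and $\lambda=0$, and let $\mathcal D$ be connected. With $C$ independent of $\mathcal D$:*

*(a) if $r_0\ge1$, then $\sum_{j<n}\mathbb Er_j^2\le C(\sqrt n+r_0^2)$;*

*(b) for $y\ge1$, the time $\tau=\min\{n:r_n\le e^{-y}\}$ satisfies $\mathbb E\tau\le C\big(y^2+\log(2+r_0)\big)$.*

*Proof.* Every $K_n$ is connected. Let $K$ be compact and connected with $r=r(K)>0$, and use primes for quantities evaluated at $f(K)$. By connectedness, $K$ contains a pair at $\|\cdot\|$-distance $\min(r,r_*)$. Hence $r'\ge\frac12\min(r,r_*)\|g\|$ for a standard Gaussian $g$. Together with Lemma 3(a), this bounds the fourth moment of $\log^+(1/r')-\log^+(1/r)$ uniformly in $K$. For $r\le r_*$, it also bounds that of $\log(r'/r)$.

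Put $\beta=\alpha/8$ and $\tilde H=-V+\min(M_\beta,1)$. Jensen's inequality gives $\phi(\beta)>1$. Truncating $M_\beta'$ at one changes its mean by at most $\mathbb E(M_\beta')^2\le Cr^{2\beta}$. By Lemma 4, the drift of $V$ is also $O(r^{2\beta})$. So for some $\delta\le r_*$,
$$cr^\beta\le\mathbb E\tilde H'-\tilde H\le Cr^\beta\qquad(r\le\delta).\tag{8}$$

Set $H=(\tilde H-b)^+$, with $b$ so large that $H=0$ for $r>\delta$. Then $H=\log^+(1/r)+O(1)$, and
$$\mathbb E|H'-H|^4\le C,\qquad \mathbb EH'\ge H,\qquad \mathbb EH'^2\le H^2+C.\tag{9}$$
The first bound follows from the first paragraph. When $H=0$, the other two are then immediate. When $H>0$, they follow from (8), the bound $Hr^\beta\le C$, and the inequalities $H'\ge H+\tilde H'-\tilde H$ and $H'^2\le(H+\tilde H'-\tilde H)^2$.

By Lemma 3(a), choose $R\ge1$ such that $\mathbb Er'^2\le r^2/2-1$ for $r>R$. For $r\le R$, Lemma 3(c) with a small fixed $\varepsilon$ gives $\mathbb P(H'\ge H+1)\ge c$. With (8) and (9), this yields for $r\le R$
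$$\mathbb EH'-H\ge cr^2,\qquad \mathbb EH'^2-H^2\ge\mathbb E(H'-H)^2\ge c.$$
Since always $\mathbb Er'^2\le Cr^2$, a large constant $a$ gives, for every $r>0$,
$$\mathbb E(aH'-r'^2)\ge(aH-r^2)+r^2/2,\qquad \mathbb E(aH'^2-r'^2)\ge(aH^2-r^2)+1.\tag{10}$$

Write $H_n=H(K_n)$. In (a), $H_0=0$, so (9) gives $\mathbb EH_n\le C\sqrt n$. Summing the first inequality in (10) proves (a).

In (b), we may assume $r_0>e^{-y}$. Put $t=\mathbb E(\tau\wedge n)$. The second inequality in (10) gives $t\le a\,\mathbb EH_{\tau\wedge n}^2+r_0^2$. Also
$$H_{\tau\wedge n}\le y+C+\max_{j\le\tau\wedge n}|H_j-H_{j-1}|.$$
By (9), the maximum has fourth moment at most $Ct$. Hence $t\le C(y^2+\sqrt t)+r_0^2$, and letting $n\to\infty$ gives $\mathbb E\tau\le C(y^2+r_0^2)$. Apply this bound after one layer and use $\mathbb Er_1^2\le C\log(2+r_0)$. ∎

## 4 Finding the recurrence relation

The recurrence (3) is built from a single pair of inputs. Our main theorem says that it governs all of $\mathcal D$.

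**Theorem 3** (Pathwise recurrence). *Assume (R). There is a constant $C$ such that, almost surely, for all sufficiently large $n$,*
$$n^{-C}u_n\ \le\ \sqrt{Z_n}\ \le\ d_n\ \le\ e^{C\log^2n}\,u_n.$$

*Proof.* By Lemma 2 and (4), $T_n^{-\gamma}\le u_n^{-\gamma}\sum_{j\le n}B_j$. The series $\sum_jB_j/(1+j)^2$ has finite mean, so $\sum_{j\le n}B_j=O(n^2)$ almost surely. This proves the lower bound.

For the upper bound, enlarge $\mathcal D$ to a closed ball, which does not change $u_n$. We will show that eventually
$$\log r_n\le\log u_n+C\log^2n.\tag{11}$$
This suffices by (7), because $u_n\ge u_{n-1}\min(1,\|g_n\|)$ and eventually $\|g_n\|\ge n^{-3}$.

*Step 1: linearization.* The shifted layer $f_j(\,\cdot+F_{j-1}(x'))$ is a layer independent of $\mathcal F_{j-1}$. Apply Lemma 3(b) to its coordinates, with the set $K_{j-1}-F_{j-1}(x')$ and the pair $(\Delta_{j-1},0)$. We obtain $\mathcal F_j$-measurable matrices $A_j$ and errors $\mathcal E_j$ as in (5). Each $A_j$ is independent of $\mathcal F_{j-1}$, and
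$$A_j\frac{\Delta_{j-1}}{\|\Delta_{j-1}\|}=g_j=\|g_j\|\frac{\Delta_j}{\|\Delta_j\|}.$$
Thus $P_{j,i}=A_j\cdots A_{i+1}$ satisfies $\|P_{j,i}\Delta_i\|=e^{S_j-S_i}\|\Delta_i\|$.

For $i<j$, the matrix $\Lambda^{1/2}P_{j,i}$ has the law of $\Xi\Lambda^{1/2}$, where the law of $\Xi$ is invariant under right multiplication by orthogonal matrices. For a Euclidean unit vector $e$, projection onto a top right singular vector gives $\mathbb P(|\Xi e|<\varepsilon|\Xi|_{\rm op})\le C\varepsilon$. Since $P_{j,i}$ is independent of $\mathcal F_i$,
$$\mathbb P\big(\|P_{j,i}\|>n^4e^{S_j-S_i}\big)\le Cn^{-4}.$$

Let $\Omega_n$ be the event that, for all indices $i\le j\le n$,
$$\|P_{j,i}\|\le n^4e^{S_j-S_i},\qquad \mathcal E_j\le nr_{j-1}^{1+\alpha},\qquad \|g_j\|\ge n^{-3},\qquad r_j\le n.$$
The preceding bound, (5) with $p=4$, the bound $\mathbb P(\|g\|<\varepsilon)\le C\varepsilon$, and (7) give $\mathbb P(\Omega_n^c)=O(n^{-2})$. So $\Omega_n$ holds eventually.

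*Step 2: stretches on which the set is small.* Fix a large $n$, and put
$$L=(10/\alpha)\log n,\qquad G_j=\log r_j-S_j.$$
We claim that on $\Omega_n$, for $a\le b\le n$,
$$r_i\le e^{-L}\ \text{ for all }a\le i<b\quad\Longrightarrow\quad G_b-G_a\le L/2.\tag{12}$$
Iterating the linearization gives $r_j\le\|P_{j,a}\|r_a+\sum_{i=a+1}^j\|P_{j,i}\|\mathcal E_i$. For $a\le j\le b$, the bounds defining $\Omega_n$ and $r_{i-1}^\alpha\le n^{-10}$ turn this into
$$e^{G_j}\le n^4e^{G_a}+n^{-2}\sum_{i=a}^{j-1}e^{G_i}.$$
By induction $e^{G_j}\le2n^4e^{G_a}$, which proves (12).

*Step 3: the cases $\lambda\ne0$.* If $\lambda>0$, choose $\theta>0$ with $\phi(-\theta)\le1$. Then $\mathbb Eu_n^{-\theta}\le n+1$ by (4), so eventually $u_n\ge n^{-3/\theta}$. Since $r_n\le n$, (11) follows.

If $\lambda<0$, Lemma 5 gives $r_i\le e^{\lambda i/2}$ for all large $i$. For large $n$, apply (12) with $a=\lceil2L/|\lambda|\rceil$ and $b=n$. The strong law gives $G_n\le-S_a+L/2=O(\log n)$. Since $\sup_jS_j<\infty$, we have $\log u_n=S_n+O(1)$, and (11) follows.

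*Step 4: the case $\lambda=0$.* The errors in (12) could accumulate over many stretches. We show that the descents between stretches compensate for them.

Divide time into alternating phases. A *high phase* begins at time zero and ends when first $r_i\le e^{-2L}$. A *low phase* then lasts until first $r_i>e^{-L}$, when the next high phase begins. Let $I_i$ indicate that the step from $i-1$ to $i$ belongs to a high phase. It is $\mathcal F_{i-1}$-measurable.

For $j\le n$, let $\nu_j$ be the number of complete high phases in $[j,n]$, and put
$$J_j=\sum_{i=j+1}^nI_i,\qquad Y_j=\sum_{i=j+1}^nI_i\log\|g_i\|.$$
Each complete high phase decreases $\log r$ by at least $L$. There are at most two incomplete high pieces in $[j,n]$, and on $\Omega_n$ each increases $\log r$ by at most $2L+\log n\le3L$. There are at most $\nu_j+1$ low pieces, and (12) applies to each. Hence, on $\Omega_n$,
$$G_n-G_j\le-\nu_jL/2+7L-Y_j.\tag{13}$$

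We first bound $J_j$. By Lemma 6(b) and Markov's inequality, there is an integer $Q\le CL^2$ such that any connected set with $r\le n$ reaches $r\le e^{-2L}$ within $Q$ steps with probability at least $1/2$.

List all high steps in order and cut the list into groups of $Q$. Call a group successful if a high phase ends in it, if $r>n$ at its start, or if it never starts. Given the earlier outcomes, each group succeeds with probability at least $1/2$. The number $X$ of successes among $q$ specified consecutive groups therefore satisfies
$$\mathbb Ee^{-X}\le\big((1+e^{-1})/2\big)^q\le e^{-q/3}.$$
Outside an event of probability $O(n^{-2})$, it follows that $X\ge q/3-4\log n$ for every run of consecutive groups among the first $n$.

The steps in $[j,n]$ contain at least $J_j/Q-2$ whole groups. On $\Omega_n$, at most $\nu_j+1$ of these succeed. Consequently
$$J_j\le CL^2(\nu_j+\log n)\qquad\text{for all }j\le n.\tag{14}$$

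We next bound $Y_j$. Since $\lambda=0$, we have $\log\phi(-\theta)\le C\theta^2$ for $0<\theta\le1/2$. As $I_i$ is predictable, $\mathbb E\exp(-\theta Y_j-C\theta^2J_j)\le1$. Outside another event of probability $O(n^{-2})$,
$$-Y_j\le C\theta J_j+3\theta^{-1}\log n\qquad\text{for all }j\le n.$$
Take $\theta=c/L$ with $c$ small. Then (14) gives $-Y_j\le\nu_jL/2+CL\log n$.

Substitute this into (13). By Borel–Cantelli, almost surely for all large $n$, we have $G_n-G_j\le C\log^2n$ for every $j\le n$. Choose $j$ to maximize $S_j$, and use $r_j\le n$ and (4). This proves (11). ∎

**Discussion.** The recurrence in Theorem 1 bounds one moment from above, so a positive fixed point does not rule out collapse. Theorem 3 bounds each sample from both sides. Its recurrence depends on the kernel only through $\Lambda$.

## 5 Analysis of the recurrence relation

### 5.1 Identifying the pathology

**Theorem 4** (Criterion for collapse). *Let $k$ be any kernel as in Section 2.1.*

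*(a) If $\lambda<0$, then almost surely*
$$\lim_{n\to\infty}\frac1n\log d_n=\lim_{n\to\infty}\frac1{2n}\log Z_n=\lambda.$$

*(b) If $\lambda=0$, then $\mathbb EZ_n\to0$. If (R) also holds, then $d_n\to0$ in probability but $\mathbb P(Z_n\to0)=0$. Moreover, under (R),*
$$\left(\frac{\log d_{\lfloor nt\rfloor}}{v\sqrt n}\right)_{0\le t\le1}\Longrightarrow\big(-|\mathsf B_t|\big)_{0\le t\le1}$$
*in Skorokhod space, where $v^2=\operatorname{Var}\log\|g\|$ and $\mathsf B$ is standard Brownian motion.*

*(c) If $0<\lambda\le\infty$, then $\sup_n\mathbb EZ_n^{-\theta}<\infty$ for some $\theta>0$, and $\mathbb P(Z_n\to0)=0$.*

*In particular, under (R),*
$$\mathbb P\big(|F_n(y)-F_n(z)|\to0\text{ for all }y,z\in\mathcal D\big)=\begin{cases}1,&\lambda<0,\\0,&\lambda\ge0.\end{cases}$$

*Proof.* (a) Lemma 5 and (7) give $\limsup n^{-1}\log d_n\le\lambda$, so $T_n\to0$. By Lemma 1, the variables $\log W_t$ have bounded second moments, and $\mathbb E\log W_t\to\lambda$ as $t\to0$. The strong law for martingale differences gives $n^{-1}\log T_n\to\lambda$. Finally, $cT_n^2\le Z_n\le d_n^2$.

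(b) We have $\mathbb EZ_{n+1}=m\mathbb ET_n^2\le4m\sigma^2\mathbb Eu_n^2$, which tends to zero by Appendix A.2.

Assume (R). Theorem 3 gives $\max_{j\le n}|\log d_j-\log u_j|=o(\sqrt n)$ almost surely. The functional limit follows from (4), Donsker's theorem, and Lévy's identity in law between $\max_{s\le t}\mathsf B_s-\mathsf B_t$ and $|\mathsf B_t|$ as processes. Taking $t=1$ shows that $d_n\to0$ in probability.

To exclude almost sure merging, use the notation of Lemma 2:
$$\log\frac{T_n}{T_{n-1}}=\log\|g_n\|-\frac1\gamma\log\big(1+B_n\|g_n\|^\gamma T_{n-1}^\gamma\big).$$
The conditional mean is at least $-CT_{n-1}^\gamma$. Also $\mathbb EW_t^{\gamma/2}\to\phi(\gamma/2)>1$ as $t\to0$. Hence $\log T_n+T_n^{\gamma/2}$ has nonnegative drift whenever $T_n\le\delta$, for some $\delta>0$.

Start this process at a fixed time and stop it when $T_n$ first exceeds $\delta$. It is then a submartingale bounded above, so it has a finite limit almost surely. On $\{T_n\to0\}$, one of these countably many processes is never stopped and tends to $-\infty$. That event is therefore null, and (4) gives $\mathbb P(Z_n\to0)=0$.

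(c) Choose $p\in(0,1/4]$ with $\phi(-p)<1$. When $\lambda=\infty$, we have $\phi(-p)=0$. By Lemma 1, $\mathbb EW_t^{-p}$ is bounded and tends to $\phi(-p)$ as $t\to0$. Thus $\mathbb ET_n^{-p}\le\kappa\,\mathbb ET_{n-1}^{-p}+C$ for some $\kappa<1$. It follows that $\mathbb EZ_n^{-p/2}=\mathbb ET_{n-1}^{-p}\,\mathbb E|g|^{-p}$ is bounded. Fatou's lemma gives $\mathbb P(Z_n\to0)=0$. ∎

**Common kernels.** If $\Lambda=aI$, then $\|g\|^2\sim a\chi_m^2$. Hence $\lambda=\frac12\log(a/a_m)$ and $v^2=\psi'(m/2)/4$. Every kernel in Table 1 with finite $a$ satisfies (R). For all the listed kernels, almost sure collapse therefore occurs exactly when $a<a_m$. For one unit per layer, $a_1\approx3.56$.

*Table 1: Kernels and the corresponding parameter $a$.*

| Kernel | $k(y)$ | $a$ |
|---|---|---|
| Squared exponential | $\sigma^2e^{-\lvert y\rvert^2/2\ell^2}$ | $\sigma^2/\ell^2$ |
| Rational quadratic | $\sigma^2(1+\lvert y\rvert^2/2q\ell^2)^{-q}$ | $\sigma^2/\ell^2$ |
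| Cosine ($m=1$) | $\sigma^2\cos(\pi y/p)$ | $\pi^2\sigma^2/p^2$ |
| Periodic ($m=1$) | $\sigma^2e^{-2\sin^2(\pi y/p)/\ell^2}$ | $4\pi^2\sigma^2/(p^2\ell^2)$ |
| Spectral mixture ($m=1$) | $e^{-2\pi^2b^2y^2}\cos(2\pi\mu y)$ | $4\pi^2(b^2+\mu^2)$ |
| Matérn, $\nu>1$ | variance $\sigma^2$, argument $\sqrt{2\nu}\lvert y\rvert/\ell$ | $\nu\sigma^2/((\nu-1)\ell^2)$ |
| Matérn, $\nu\le1$ | as above | $\infty$ |

**Spectral mixture kernel.** Tong and Choi (2021) report that this kernel is free of the pathology. Theorem 4 shows that it collapses whenever $4\pi^2(b^2+\mu^2)<a_1$. Matérn kernels with $\nu\le1$ do avoid collapse for all hyperparameters.

**Unequal lengthscales.** For the SE kernel with lengthscales $\ell_1,\dots,\ell_m$, the criterion is $\mathbb E\log\big(\sigma^2\sum_iN_i^2/\ell_i^2\big)<0$, with $N_i$ independent standard normal variables.

### 5.2 Rate of convergence

We now determine the decay of $\mathbb EZ_n$, the quantity bounded by the recurrence in Theorem 1. The answers have the same form as survival probabilities in random environments (Kozlov 1976; Geiger, Kersting, and Vatutin 2003). The change of measure and the conditioning used below come from that theory.

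**Theorem 5** (Decay of the expected squared distance).

*(a) If $\lambda<0$, then $\displaystyle\lim_{n\to\infty}(\mathbb EZ_n)^{1/n}=\min_{0\le p\le2}\phi(p)<1$.*

*(b) If $\lambda=0$ and (R) holds, then for all $n\ge1$,*
$$cn^{-1/2}\le\mathbb EZ_n\le\mathbb Ed_n^2\le Cn^{-1/2}.$$

*Proof.* (a) Recall that $\mathbb EZ_{n+1}=m\mathbb ET_n^2$. For $0\le p\le2$, (4) gives $T_n^2\le4\sigma^2e^{pS_n}$. This proves the upper bound.

Let $p_*\in(0,2]$ be the minimizer, so that $(2-p_*)\phi'(p_*)=0$. Fix $p\in(0,p_*)$ and $\varepsilon>0$. By (2), choose $\delta$ such that $\sqrt{s(y)}\ge e^{-\varepsilon}\|y\|$ for $\|y\|\le\delta$. Since $\mathbb P(0<T_1\le\delta)>0$, we may condition on one layer and assume $T_0\le\delta$.

On $\{\max_{j\le n}S_j\le0\}$, we have $\|\Delta_j\|\le T_0e^{S_j}\le\delta$ for $1\le j\le n$. Hence $T_n\ge T_0e^{S_n-\varepsilon n}$ on this event. Reweight each $g_j$ by $\|g_j\|^p/\phi(p)$, and write $\tilde{\mathbb E}$ for the new expectation. The walk now has drift $\mu=\phi'(p)/\phi(p)<0$, so it stays nonpositive forever with positive probability. By the strong law, for large $n$,
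$$\mathbb ET_n^2\ge T_0^2e^{-2\varepsilon n}\phi(p)^n\,\tilde{\mathbb E}\Big[e^{(2-p)S_n};\max_{j\le n}S_j\le0\Big]\ge c\,e^{-2\varepsilon n}\phi(p)^ne^{(2-p)(\mu-\varepsilon)n}.$$
Take $n$th roots, then let $\varepsilon\downarrow0$ and $p\uparrow p_*$.

(b) For the upper bound, put $U_j(R)=\mathbb E\,r(F_j(\mathbb B_R))^2$. A set with $r\le R$ lies in a translate of $\mathbb B_R+\ker\Lambda$. By stationarity and the fourth moment bound in (7), for $0\le j<n$,
$$\mathbb Er_n^2\le\mathbb E\,U_j(\lceil r_{n-j}\rceil)\le C\sum_{R=1}^\infty R^{-4}U_j(R).$$
Average over $j$ and apply Lemma 6(a):
$$\mathbb Er_n^2\le\frac Cn\sum_{R=1}^\infty R^{-4}(\sqrt n+R^2)\le Cn^{-1/2}.$$
The bound on $\mathbb Ed_n^2$ follows from (7).

For the lower bound, consider the event $\{u_n=1\}$ and $1\le j\le n$. On this event $u_{j-1}\|g_j\|e^{S_n-S_j}\ge1$, and $S_n\ge S_i$ for $j\le i\le n$. Raise the first inequality to the power $\gamma/2$ and use independence of the steps after $j$. Lemma 2 and Appendix A.2 give
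$$\begin{aligned}\mathbb E\big[B_je^{-\gamma(S_n-S_j)};u_n=1\big]&\le\mathbb E\big[B_j\|g_j\|^{\gamma/2}u_{j-1}^{\gamma/2}\big]\ \mathbb E\big[e^{-\gamma S_{n-j}/2};u_{n-j}=1\big]\\&\le Cj^{-1/2}(n-j+1)^{-3/2}.\end{aligned}$$
The term $j=0$ is $O(n^{-3/2})$. Summing the identity in Lemma 2, we obtain
$$\mathbb E[T_n^{-\gamma};u_n=1]\le Cn^{-1/2}\le C\,\mathbb P(u_n=1).$$
Jensen's inequality gives $\mathbb E[T_n^2\mid u_n=1]\ge c$. Therefore $\mathbb EZ_n\ge c\,\mathbb P(u_n=1)\ge cn^{-1/2}$. ∎

For $\Lambda=aI$, we have $\phi(p)=(2a)^{p/2}\Gamma((m+p)/2)/\Gamma(m/2)$. The rate $\phi(2)=ma$ suggested by Theorem 1 is thus exact only when $2a\le e^{-\psi(m/2+1)}$. In the rest of the range $a<a_m$, the true decay is strictly faster.

## 6 Conclusion

For zero-mean DGPs with a stationary kernel, the sign of $\lambda=\mathbb E\log\|g\|$ locates the collapse threshold. Below it, bounded sets shrink uniformly at rate $\lambda$. Under (R), the scalar recurrence (3) tracks the output diameter in every regime, and at the threshold collapse holds in probability but fails almost surely. We do not claim that the error $\log^2n$ in Theorem 3 is optimal, and we have not identified asymptotic constants in Theorem 5(b).

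## Appendix A: Mathematical background

### A.1 Gaussian processes

Let $X$ be a separable centered Gaussian process. Let $\mathsf N(\varepsilon)$ be the covering number of its index set for the metric $(\mathbb E(X_y-X_z)^2)^{1/2}$. Dudley's bound and Gaussian concentration (Adler and Taylor 2007, Chapters 1–2) give
$$\big(\mathbb E(\operatorname{osc}X)^p\big)^{1/p}\le C_p\int_0^\infty\sqrt{\log\mathsf N(\varepsilon)}\,d\varepsilon.$$
If the index set is $\mathbb B_r$ and the metric is at most $a\|y-z\|$, then $\mathsf N(\varepsilon)\le(1+2ar/\varepsilon)^m$, and $\mathsf N(\varepsilon)=1$ for $\varepsilon\ge ar$. The integral is then at most $Car$. If $a=1$ and the metric is also bounded by $2\sigma$, the integral is at most $C\sqrt{\log(2+r)}$.

A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero (Bogachev 1998, Chapter 3). We use this in $C(\mathbb B_R;\mathbb R^m)$.

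### A.2 Random walks

Let $S_n$ be a nonlattice random walk whose steps have mean zero and finite positive variance. Put $\underline S_n=\min_{0\le j\le n}S_j$. For $n\ge1$ and $y\ge0$,
$$\mathbb P(\underline S_n\ge0)\ge\frac c{\sqrt n},\qquad \mathbb P(\underline S_n\ge-y)\le\frac{C(1+y)}{\sqrt n},\qquad \mathbb P(\underline S_n\ge0,\ S_n\le y)\le\frac{C(1+y)^2}{n^{3/2}};$$
see Kozlov (1976) and Aïdékon (2013, Section 2).

Reversing the order of the steps shows that $(S_n,\log u_n)$ has the law of $(S_n,\underline S_n)$. Summing over unit intervals, we obtain for $\lambda=0$, $\theta>0$ and $n\ge0$
$$\mathbb P(u_n=1)\ge\frac c{\sqrt{n+1}},\qquad \mathbb Eu_n^\theta\le\frac{C_\theta}{\sqrt{n+1}},\qquad \mathbb E[e^{-\theta S_n};u_n=1]\le\frac{C_\theta}{(n+1)^{3/2}}.$$

## Appendix B: Condition (R) cannot be dropped at the threshold

Take $m=1$, and let $\rho$ have density $c_0|\omega|^{-3}(\log|\omega|)^{-3/2}$ on $|\omega|\ge e$. Its second moment is finite, and we choose $c_0$ so that $\lambda=0$. For $y\ne0$,
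$$\|y\|^2-s(y)\ge\tfrac34y^2\int_{|\omega y|\ge4}\omega^2\,d\rho\ge c\|y\|^2\big(1+\log^+(1/|y|)\big)^{-1/2}.$$
Since $|\Delta_j|\ge cT_j$, it follows that $\log(\|\Delta_j\|/T_j)\ge c(1+|\log T_j|)^{-1/2}$.

Put $R_n=\sum_{j=1}^n\log(\|\Delta_j\|/T_j)$, which is nondecreasing. Then $\log T_n=\log T_0+S_n-R_n$, and almost surely $\max_{j\le n}|S_j|=o(n^{0.6})$. If $R_n\le n^{0.6}$ for a large $n$, then $|\log T_j|\le3n^{0.6}$ for all $j\le n$. This forces $R_n\ge cn^{0.7}$, a contradiction.

Hence eventually $T_n\le e^{-n^{0.6}/2}$, and $Z_n=T_{n-1}^2g_n^2\to0$ almost surely. For this kernel, both the conclusion $\mathbb P(Z_n\to0)=0$ of Theorem 4(b) and the lower bound of Theorem 3 fail.
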